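# Which Drifts Does Convexity Tame? Control in Hilbert Space and in Finite Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fully actuated control problem of Bensoussan, Cheung and Yam, with quadratic control cost and a Lipschitz drift whose second derivative is $O(1/(1+|x|))$. We call the drift *tame* if fixed lower bounds on the Hessians of the costs guarantee a classical solution of the Bellman equation, whatever the horizon, the slopes of the costs and the upper bounds on their Hessians. In an infinite dimensional Hilbert space, a drift is tame if and only if it is a gradient plus a skew linear map. In $\mathbb R^n$, every drift whose second derivative decays at an integrable rate is tame, and for $n\ge2$ no non-integrable rate suffices. The difference comes from the geometry of self-contracted curves. For mean field type control with a drift acting on each agent separately, we show that if the vorticity is not constant, an interaction with arbitrarily small Hessian can destroy unique solvability.

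## 1. INTRODUCTION

A control problem with linear dynamics and smooth, strongly convex costs has a unique optimal control, and its Bellman equation has a classical solution for every horizon; see Cannarsa and Sinestrari [8]. Bensoussan, Cheung and Yam [3] obtained this conclusion in a Hilbert space for a nonlinear drift $A$ with $\|DA\|\le\gamma$ and $\|D^2A(x)\|\le b/(1+|x|)$. Their running and terminal costs are minimal at the origin, with Hessians in $[\nu,M]$ and $[\nu_T,M_T]$. Their main restriction is
$$
b\Big(\frac{M_T^2}{\nu_T}+\frac{\gamma^2+M^2}{k}\,T\Big)<\nu, \tag{1.1}
$$
for a suitable $k>0$. Bensoussan, Wong, Yam and Yuan [5, 6] treated mean field problems with much more general dynamics. They combined the decay of the second derivatives of the drift with a cone condition, which bounds the adjoint state in terms of the state and its law. Related conditions were given by Bensoussan, Huang, Tang and Yam [4]. Bounds of this kind involve upper bounds on the costs. Bansil and Mészáros [2] used canonical transformations to uncover hidden convexity for Hamiltonians with bounded second derivatives.

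Condition (1.1) can be destroyed by making the costs *more* convex, even when the drift is a small bump with bounded support. We ask whether this is a real effect: for which drifts do lower bounds on the Hessians suffice by themselves? We call such drifts tame.

The answer involves self-contracted curves, which were introduced by Daniilidis, Ley and Sabourau [10] to study convex gradient flows. In $\mathbb R^n$ their length is controlled by their diameter, by theorems of Manselli and Pucci [12] and of Daniilidis, David, Durand-Cartagena and Lemenant [9]. Baillon's example [1] shows that this fails in Hilbert space. Durand-Cartagena and Lemenant [11] realized smooth strongly self-contracted curves as gradient trajectories, and we adapt their exponential parametrization to a second order equation. Boulmezaoud, Cieutat and Daniilidis [7] related second order systems with convex potential to gradient flows, using convexity of squared distances along solutions.

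Our main result, Theorem 13, says that in infinite dimension a drift of the above class is tame exactly when its vorticity $DA-DA^*$ is constant. For every other drift, however small, and for every horizon, there are arbitrarily strongly convex costs with two optimal controls. Sufficiency is the classical removal of a total derivative, as in [2]; the content is necessity. In contrast, Theorem 7 shows that in $\mathbb R^n$ integrable decay of $D^2A$ suffices, with no smallness condition on the drift. The proof needs no pointwise bound on the adjoint state. Theorem 10 shows that integrability is the exact condition on the rate for $n\ge2$, so the rate $1/(1+|x|)$ just fails. We know of no earlier classification of this kind. Throughout, the two costs need not share a minimum point, and our counterexamples in Sections 6 and 7 use this freedom.

Section 2 sets up the model, and Section 3 gives the optimality system. Section 4 contains the *a priori* estimates, which yield global solutions in Section 5. In Section 6 we prove a criterion for non-uniqueness, and in Section 7 we use it to settle the infinite dimensional case. Section 8 treats mean field type control.

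## 2. THE MODEL

### 2.1 ASSUMPTIONS

Let $\mathcal H$ be a real Hilbert space with scalar product $(\cdot,\cdot)$. A *drift* is a $C^2$ map $A:\mathcal H\to\mathcal H$ such that, for some $\gamma,b>0$,
$$
A(0)=0,\qquad \|DA(x)\|\le\gamma,\qquad \|D^2A(x)\|\le\frac b{1+|x|}. \tag{2.1}
$$
This implies the weighted Lipschitz condition on $DA$ used in [3], with constant $\max(2b,4\gamma)$. The *vorticity* of $A$ is
$$
\Omega(x)=DA(x)-DA(x)^*,\qquad \|\Omega(x)\|\le2\gamma. \tag{2.2}
$$
By the Poincaré lemma, $\Omega$ is constant if and only if $A(x)=D\Phi(x)+Sx$ for a functional $\Phi$ and a bounded skew operator $S$.

For $\nu>0$, let $\mathcal K(\nu)$ be the set of $C^2$ functionals $F$ with $D^2F\ge\nu I$ and $\sup\|D^2F\|<\infty$. Neither this supremum nor $DF(0)$ is prescribed. We take $F\in\mathcal K(\nu)$ and $F_T\in\mathcal K(\nu_T)$. The symbol $\|\cdot\|_p$ denotes the $L^p$ norm in time.

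### 2.2 THE PROBLEM

The state obeys $\dot y=A(y)+v$, $y(t)=x$, with $v\in L^2(t,T;\mathcal H)$. In terms of the path $y\in H^1(t,T;\mathcal H)$, the cost is
$$
J(y)=\int_t^T\Big(\frac12|\dot y-A(y)|^2+F(y)\Big)ds+F_T(y(T)). \tag{2.3}
$$
The Bellman equation is
$$
-\partial_tV-(D_xV,A(x))+\tfrac12|D_xV|^2=F(x),\qquad V(\cdot,T)=F_T. \tag{2.4}
$$

**Remark 1.** In [3] the control enters as $Bv$ and costs $\frac12(v,Nv)$, with $BN^{-1}B^*$ coercive. For positive $N$, this reduces to (2.3) in the equivalent scalar product $((BN^{-1}B^*)^{-1}\cdot,\cdot)$. Gradients and adjoints are then taken in that product.

**Definition 2.** A *classical solution* of (2.4) is a solution $V\in C^1(\mathcal H\times[0,T])$ such that $D_xV$ is Lipschitz in $x$, uniformly in $t$. A drift is *tame* if there are $\nu,\nu_T>0$ such that (2.4) has a classical solution for all $T>0$, $F\in\mathcal K(\nu)$ and $F_T\in\mathcal K(\nu_T)$.

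## 3. NECESSARY CONDITIONS OF OPTIMALITY

### 3.1 THE SYSTEM

The critical points of $J$ with fixed initial state, which we call *extremals*, are the solutions of
$$
\dot y=A(y)-z,\qquad -\dot z=DA(y)^*z+DF(y),\qquad z(T)=DF_T(y(T)). \tag{3.1}
$$
The vector field is $C^1$ and has linear growth. So each $q\in\mathcal H$ determines one solution $(y^q,z^q)$ on $[0,T]$ with $y^q(T)=q$, and this solution is $C^1$ in $q$.

**Proposition 3.** *Suppose that (2.4) has a classical solution $V$. Then $V$ is the value function. For each $(x,t)$ there is exactly one extremal with $y(t)=x$, and it is the only optimal path.*

*Proof.* By (2.4), every path satisfies
$$
J(y)=V(y(t),t)+\frac12\int_t^T|\dot y-A(y)+D_xV(y,s)|^2ds.
$$
The equation $\dot y=A(y)-D_xV(y,s)$ is uniquely solvable forward and backward in time. Its solutions are precisely the optimal paths, so they are extremals. They take every terminal value, so there are no other extremals. ∎

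This proof uses neither the convexity of the costs nor the decay of $D^2A$.

### 3.2 VARIATIONS

Put $U=F+\frac12|A|^2$. By (2.1), $D^2U$ is bounded and $D^2U\ge(\nu-\gamma b)I$. Eliminating $z$ from (3.1) gives
$$
\ddot y=\Omega(y)\dot y+DU(y). \tag{3.2}
$$
Integration by parts gives, for every path $y$ and every $k\in H^1(t,T;\mathcal H)$,
$$
J'(y)k=\int_t^T\big[(\dot y,\dot k)+(\Omega(y)\dot y+DU(y),k)\big]ds+(A(y),k)(t)+(DF_T(y)-A(y),k)(T).
$$
At an extremal this reduces to
$$
J'(y)k=(z(t),k(t)). \tag{3.3}
$$
Differentiating the general formula, with coefficients evaluated along $y$, we get
$$
\begin{aligned}
J''(y)(h,k)={}&\int_t^T\big[(\dot h,\dot k)+(\Omega\dot h+D\Omega[h]\dot y+D^2U\,h,\,k)\big]ds\\
&+(DA\,h,k)(t)+((D^2F_T-DA)h,k)(T).
\end{aligned}\tag{3.4}
$$
The speed $|\dot y|$ can be arbitrarily large. But it enters (3.4) only through $\dot y\,ds$, so it is enough to control arc length.

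## 4. *A PRIORI* ESTIMATES

### 4.1 FIRST ESTIMATE

**Definition 4.** An *expanding curve* is a $C^2$ map $c$ from a compact interval into a finite dimensional subspace of $\mathcal H$, with $c'\ne0$, such that
$$
(c'(s),c(s)-c(t))>0\qquad\text{whenever }t<s. \tag{4.1}
$$

These are the smooth strongly self-contracted curves of [9, 11], traversed backwards. The notion is invariant under isometries, dilations and regular increasing changes of parameter.

We use [9, Theorem 3.3], applied to piecewise constant curves: if $x_0,\dots,x_l\in\mathbb R^n$ satisfy $|x_j-x_k|\le|x_i-x_k|$ for $i\le j\le k$, then
$$
\sum_i|x_{i+1}-x_i|\le C_n\operatorname{diam}\{x_0,\dots,x_l\},
$$
where $C_n$ depends only on $n$. Any finite set of points on an expanding curve, listed in reverse order, satisfies this hypothesis. Hence
$$
L_n:=\sup\Big\{\int_{\{|c|<1\}}|c'|\,ds:\ c\text{ expanding in }\mathbb R^n\Big\}\le2C_n. \tag{4.2}
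$$

**Proposition 5.** *Let $\mathcal H=\mathbb R^n$, and assume (2.1) and $\nu\ge\gamma b+2\gamma^2$. For every extremal $y$ and every nonincreasing $\omega\ge0$,*
$$
\int_0^T\omega(|y|)\,|\dot y|\,ds\le2L_n\int_0^\infty\omega(r)\,dr. \tag{4.3}
$$

*Proof.* We may suppose that $y$ is not constant. Then $\dot y$ vanishes on no interval, by uniqueness for (3.2). Since $D^2U\ge2\gamma^2I$, the function $e(s)=U(y(s))$ satisfies
$$
e''\ge2\gamma^2|\dot y|^2+|DU|^2-2\gamma|\dot y||DU|\ge\gamma^2|\dot y|^2.
$$
So $e$ is strictly convex. Let $s_0\in[0,T]$ be its minimum point. For $s\neq s_0$ we have $e'(s)\ne0$, hence $\dot y(s)\ne0$.

Fix $t\ge s_0$, and put $\Delta(s)=y(s)-y(t)$ and $\phi=\frac12|\Delta|^2$. Strong convexity gives
$$
(DU(y(s)),\Delta)\ge e(s)-e(t)+\gamma^2|\Delta|^2.
$$
Thus, for $s>t$,
$$
\phi''(s)\ge|\dot y|^2-2\gamma|\dot y||\Delta|+\gamma^2|\Delta|^2+e(s)-e(t)>0.
$$
Since $\phi'(t)=0$, we obtain $\phi'(s)>0$, which is (4.1). So $y$ is expanding on compact subintervals of $(s_0,T]$. The same argument applies on $[0,s_0)$ with time reversed.

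It follows that $y$ has length at most $2L_nr$ in the ball of radius $r$ about $0$. This is (4.3) for the indicator of an interval with endpoints $0$ and $r$. Integrating over the level sets of $\omega$ gives the general case. ∎

### 4.2 SECOND ESTIMATE

**Proposition 6.** *Let $\mathcal H$ be arbitrary and assume (2.1). Suppose that every extremal satisfies $\int_0^T\|D\Omega(y)\||\dot y|\,ds\le\beta$, and that*
$$
\nu\ge\gamma b+2\gamma^2+4\beta^2,\qquad\nu_T\ge\gamma. \tag{4.4}
$$
*Then there is a constant $C$ such that, for all $q,\xi\in\mathcal H$ and $t\in[0,T]$,*
$$
|\xi|+|D_qz^q(t)\xi|\le C\,|D_qy^q(t)\xi|. \tag{4.5}
$$

*Proof.* Let $Q=J''(y^q)$ on $[t,T]$. If $k(t)=0$, then $\|k\|_\infty^2\le2\|k\|_2\|\dot k\|_2$. So (3.4) and (4.4) give
$$
Q(k,k)\ge\|\dot k\|_2^2-2(\gamma+\beta)\|k\|_2\|\dot k\|_2+(2\gamma^2+4\beta^2)\|k\|_2^2\ge\tfrac14\|\dot k\|_2^2. \tag{4.6}
$$
By (3.4), $Q$ is also bounded for the norm $|k(t)|+\|\dot k\|_2$, uniformly in $q$ and $t$. This bound may depend on the costs and on $T$.

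Put $h=D_qy^q\xi$. Differentiating (3.3) yields
$$
Q(h,k)=(D_qz^q(t)\xi,k(t))\qquad\text{for all }k. \tag{4.7}
$$
Take $k=h-h(t)$, where $h(t)$ is viewed as a constant path. Then
$$
\tfrac14\|\dot h\|_2^2\le Q(k,k)=-Q(h(t),k)\le C|h(t)|\,\|\dot h\|_2.
$$
Hence $\|\dot h\|_2$ and $|\xi|=|h(T)|$ are at most $C|h(t)|$. Taking $k$ constant in (4.7) bounds the other term of (4.5). ∎

## 5. GLOBAL SOLUTION

**Theorem 7.** *Assume (2.1) and one of the following conditions.*

*(i) $\Omega$ is constant. In this case put $\beta=0$.*

*(ii) $\mathcal H=\mathbb R^n$ and $\beta:=2L_n\int_0^\infty\sup_{|x|\ge r}\|D\Omega(x)\|\,dr$ is finite.*

*If $\nu,\nu_T$ satisfy (4.4), then (2.4) has a unique classical solution for all $T>0$, $F\in\mathcal K(\nu)$ and $F_T\in\mathcal K(\nu_T)$. In particular, $A$ is tame.*

*Proof.* Proposition 6 applies, trivially in case (i) and by Proposition 5 in case (ii). The operators $D_qy^q(t)$ are therefore uniformly bounded below. They are norm continuous in $t$ and equal $I$ at $t=T$, so they are invertible by the method of continuity.

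The Hadamard–Lévy theorem [13] says that a $C^1$ map between Banach spaces is a diffeomorphism if its derivative is everywhere invertible with uniformly bounded inverse. Thus $q\mapsto y^q(t)$ is a diffeomorphism of $\mathcal H$. By the implicit function theorem, its inverse $q(x,t)$ is $C^1$ in $(x,t)$.

Let $V(x,t)$ be the cost of $y^{q(x,t)}$ on $[t,T]$. Then $V$ is $C^1$ and $V(\cdot,T)=F_T$. By (3.3), $D_xV(x,t)=z^{q(x,t)}(t)$, which is uniformly Lipschitz in $x$ by (4.5). Differentiating $V(y^q(t),t)$ in $t$ gives
$$
\partial_tV+(z,A-z)=-\tfrac12|z|^2-F,
$$
which is (2.4). Uniqueness follows from Proposition 3. ∎

## 6. LOSS OF UNIQUENESS

### 6.1 CHOICE OF THE RUNNING COST

We first make a prescribed expanding curve into a trajectory that starts from rest.

**Proposition 8.** *Let $c$ be an expanding curve starting at $0$ in a closed subspace $X$ of $\mathcal H$. There are $W:X\to\mathbb R$, $\tau>0$ and $q\in C^{1,1}((-\infty,0];X)$ with the following properties.*

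*(i) $W-\frac12|\cdot|^2$ is a convex Lipschitz function of finitely many coordinates.*

*(ii) $q=0$ on $(-\infty,-\tau]$, and on $[-\tau,0]$ it is an increasing reparametrization of $c$.*

*(iii) At all times other than $-\tau$, and for all $\eta\in X$,*
$$
W(q+\eta)\ge W(q)+(q'',\eta)+\tfrac12|\eta|^2. \tag{6.1}
$$

*Proof.* Parametrize $c$ by arc length $\sigma\in[0,L]$, and let $\kappa=\max|c''|$. For $\Lambda\ge1$ put
$$
\varphi(\sigma)=e^{\Lambda\sigma}-1,\qquad g=\varphi'c'+2\varphi c''.
$$
Write $\Delta=c(\sigma+h)-c(\sigma)$. We claim that, if $\Lambda$ is large, then for all $\sigma,\sigma+h\in[0,L]$,
$$
\varphi(\sigma+h)-\varphi(\sigma)-(g(\sigma),\Delta)\ge\tfrac12|\Delta|^2. \tag{6.2}
$$

We have $|\Delta-hc'(\sigma)|\le\kappa h^2/2$ and $c''\perp c'$. So the left side of (6.2) is at least $e^{\Lambda\sigma}(Z-\kappa^2h^2)$, where
$$
Z=e^{\Lambda h}-1-\Lambda(c'(\sigma),\Delta).
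$$
The quotient $(c'(\sigma),\Delta)/h$ is positive for $h<0$ and extends continuously by $1$ at $h=0$. It is therefore at least some $\delta>0$ for $h<0$.

If $\Lambda h\le-2/\delta$, then
$$
Z\ge\Lambda\delta|h|-1\ge\frac{\Lambda\delta}{2L}h^2.
$$
If $\Lambda h\ge-2/\delta$, Taylor's formula gives
$$
Z\ge\tfrac12(e^{-2/\delta}\Lambda^2-\kappa\Lambda)h^2.
$$
For large $\Lambda$ we get $Z\ge(\kappa^2+\frac12)h^2$ in both cases. Since $|\Delta|\le|h|$, this proves (6.2).

Define
$$
W(w)=\max\Big\{\tfrac12|w|^2,\ \max_{\sigma}\big[\varphi(\sigma)+(g(\sigma),w-c(\sigma))+\tfrac12|w-c(\sigma)|^2\big]\Big\}.
$$
Then $W-\frac12|\cdot|^2$ is a supremum of affine functions whose slopes are bounded and lie in the span of $c$. This gives (i). By (6.2) and $\varphi(\sigma)\ge\sigma^2/2$, we have $W(c(\sigma))=\varphi(\sigma)$.

Solve $\dot\sigma=\sqrt{2\varphi(\sigma)}$ backwards from $\sigma(0)=L$. The solution reaches $0$, with zero speed, at a finite time $-\tau$. Extend it by $0$ and put $q=c\circ\sigma$. Then $q''=g(\sigma)$ after $-\tau$ and $q''=0$ before. Inequality (6.1) now follows from the definition of $W$. ∎

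### 6.2 A CRITERION

Fix $x_0\in\mathcal H$, a unit vector $\xi$, and an expanding curve $c$ in $\xi^\perp$ that starts at $0$. The circulations of $A$ along the translates of $c$ are
$$
I(r)=\int\big(A(x_0+r\xi+c),c'\big)\,d\sigma. \tag{6.3}
$$
We shall choose costs that keep the state near the line $x_0+\mathbb R\xi$ until just before time $T$, and then drive it quickly along a translate of $c$. The function $-I$ then acts as an extra terminal cost on that line.

**Proposition 9.** *Assume (2.1), and let $\nu,\nu_T,T,\rho>0$. Suppose that*
$$
I(\rho)+I(-\rho)-2I(0)>K:=T\Big(\frac\rho T+|A(x_0)|+\gamma\rho\Big)^2+(\nu T+\nu_T)\rho^2. \tag{6.4}
$$
*Then there are a smooth $F\in\mathcal K(\nu)$ and a quadratic $F_T\in\mathcal K(\nu_T)$ for which the problem starting at $(x_0,0)$ has two distinct optimal controls. The value function at time $0$ is not Gâteaux differentiable at $x_0$.*

*Proof.* **Step 1: the costs.** Let $L$ be the length of $c$. Take $W,q,\tau$ from Proposition 8 with $X=\xi^\perp$. Let $\lambda$ be large; constants below do not depend on $\lambda$. Mollifying $W-\frac12|\cdot|^2$ in its finitely many variables gives a smooth $W_\lambda$ with bounded Hessian, $D^2W_\lambda\ge I$ and $|W_\lambda-W|\le\lambda^{-3}$. For $x=x_0+w+r\xi$ with $w\in X$, set
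$$
\begin{aligned}
F(x)&=\lambda^2W_\lambda(w)+\frac\nu2r^2,\\
F_T(x)&=\frac{\nu_T}2|x-x_0-q(0)|^2-\lambda(q'(0),w)+\ell r.
\end{aligned}
$$
The number $\ell$ will be chosen in Step 3. Denote the resulting cost on $[0,T]$ by $J_\ell$.

Put $q_\lambda(s)=q(\lambda(s-T))$. Write each path from $x_0$ as
$$
y=x_0+q_\lambda+\zeta,\qquad\zeta=\eta+r\xi,\qquad \eta(s)\in X,\qquad\zeta(0)=0,
$$
and let $u=\dot\zeta-A(y)$. Then
$$
\tfrac12|\dot y-A(y)|^2=\tfrac12|\dot q_\lambda|^2+(\dot q_\lambda,\dot\eta)-(A(y),\dot q_\lambda)+\tfrac12|u|^2.
$$
Integrate $(\dot q_\lambda,\dot\eta)$ by parts. The boundary term cancels the term $-\lambda(q'(0),\eta(T))$ of $F_T$, and (6.1) controls the integral. After adding a constant to $F_T$, we obtain
$$
J_0(y)\ge\mathcal E(\zeta)-\frac T\lambda,\qquad\text{and}\qquad J_0(y)\le\mathcal E(\zeta)+\frac T\lambda\quad\text{if }\eta=0, \tag{6.5}
$$
where
$$
\mathcal E(\zeta)=\frac12\int_0^T\big(|u|^2+\lambda^2|\eta|^2+\nu r^2\big)ds+\frac{\nu_T}2|\zeta(T)|^2-\int_0^T(A(y),\dot q_\lambda)\,ds.
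$$

**Step 2: a gap.** Gronwall's inequality gives $\|\zeta\|_\infty+\|\dot\zeta\|_2\le C(1+\|u\|_2)$. Since $\|\dot q_\lambda\|_1=L$, the last integral in $\mathcal E$ is at most $C(1+\|u\|_2)$ in modulus. Hence
$$
J_0(y)\ge C^{-1}\|\dot\zeta\|_2^2+\tfrac12\lambda^2\|\eta\|_2^2-C. \tag{6.6}
$$

On any sublevel set of $J_0$ of fixed height, we have $\|\eta\|_\infty^2\le2\|\eta\|_2\|\dot\eta\|_2=O(1/\lambda)$. There we also have $r-r(T)=O(\lambda^{-1/2})$ on $[T-\tau/\lambda,T]$, the support of $\dot q_\lambda$. So, uniformly on such a set,
$$
\int_0^T(A(y),\dot q_\lambda)\,ds=I(r(T))+o(1)\qquad(\lambda\to\infty).
$$
It follows that $\inf_{r(T)=0}J_0\ge-I(0)-o(1)$.

Let $y_\pm$ correspond to $\zeta(s)=\pm\rho s\xi/T$. For these paths $u$ is bounded, and $|u|\le\rho/T+|A(x_0)|+\gamma\rho$ on $[0,T-\tau/\lambda]$. Hence $J_0(y_\pm)\le K/2-I(\pm\rho)+o(1)$. By (6.4), for large $\lambda$,
$$
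\tfrac12\big(J_0(y_+)+J_0(y_-)\big)<\inf_{r(T)=0}J_0. \tag{6.7}
$$

**Step 3: balancing.** Put
$$
m_\pm(\ell)=\inf\{J_\ell(y):\ \pm r(T)\ge0\}.
$$
These functions of $\ell$ are finite and concave, hence continuous. Choose $C_1>0$ with $J_0\ge-C_1$ and $J_0(y_\pm)\le C_1$. At $\ell=2C_1/\rho$ we have $m_+\ge-C_1\ge m_-$. The opposite inequalities hold at $\ell=-2C_1/\rho$. We can therefore fix $|\ell|\le2C_1/\rho$ with
$$
m_+(\ell)=m_-(\ell)=\inf J_\ell.
$$

**Step 4: attainment.** By (6.6), minimizing sequences for $m_\pm(\ell)$ may be taken in a ball $\|\dot\zeta\|_2\le C_2$, with $C_2$ independent of $\lambda$. On this ball $\|\dot y-A(y)\|_1\le C$. The second derivative of $J_\ell+\frac12\lambda^2\|r\|_2^2$, in a direction $h$ with $h(0)=0$, is therefore at least
$$
\begin{aligned}
&\|\dot h-DA(y)h\|_2^2+\lambda^2\|h\|_2^2-b\|\dot y-A(y)\|_1\|h\|_\infty^2\\
&\qquad\ge\tfrac12\|\dot h\|_2^2+(\lambda^2-\gamma^2)\|h\|_2^2-C\|h\|_2\|\dot h\|_2.
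\end{aligned}
$$
This is nonnegative for large $\lambda$. So $J_\ell+\frac12\lambda^2\|r\|_2^2$ is convex and continuous on the ball. Because $r$ is scalar valued, $\|r\|_2^2$ is sequentially continuous for the weak topology of $H^1$. Hence $J_\ell$ is weakly sequentially lower semicontinuous on the ball, and both infima $m_\pm(\ell)$ are attained.

Both sides of (6.7) are unchanged when $J_0$ is replaced by $J_\ell$. So neither minimizer has $r(T)=0$, and the two are distinct.

Both minimizers solve (3.1), and their values of $z(0)$ differ by uniqueness for the Cauchy problem. Translating each path by a constant vector and using (3.3), we see that both values are supergradients of the value function at $x_0$. ∎

### 6.3 SHARPNESS IN FINITE DIMENSION

Consider the drifts on $\mathbb R^n$ that are supported in $\{|x|\le2\}$ and satisfy $\|DA\|,\|D^2A\|\le1$. Let $\nu_n$ be the infimum of those $\nu>0$ for which (2.4) has a classical solution for all these drifts, all $T>0$, all $F\in\mathcal K(\nu)$ and all $F_T\in\mathcal K(1)$.

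**Theorem 10.** *Let $n\ge2$.*

*(a) Let $\omega:[0,\infty)\to(0,\infty)$ be nonincreasing. All drifts on $\mathbb R^n$ with $\|D^2A(x)\|\le\omega(|x|)$ are tame if and only if $\int_0^\infty\omega<\infty$.*

*(b) There is an absolute constant $c_0>0$ such that $c_0L_{n-1}-1\le\sqrt{\nu_n}\le17L_n$.*

*Proof.* (a) Sufficiency follows from Theorem 7. Suppose that $\int\omega=\infty$. Replace $\omega$ by $\min(\omega,1/(1+r))$; by monotonicity the integral still diverges. Choose a nonzero $\chi\ge0$ in $C_c^\infty(1,2)$. Choose a smooth $\psi$ on $e_1^\perp$, supported in the ball of radius $2$, with $\psi(0)=0$ and $\psi(\pm e_2)=1$. Put
$$
A(x_1e_1+x')=\varepsilon f(x_1)\psi(x')e_1,\qquad f(x_1)=\sum_{j\ge0}\omega(2^{j+2})\chi(2^{-j}x_1).
$$
On the support of the $j$-th term of $A$ we have $|x|\le2^{j+2}$. So for small $\varepsilon>0$, both $\|DA(x)\|$ and $\|D^2A(x)\|$ are at most $\omega(|x|)$.

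Take $x_0=0$, $\xi=e_2$, $\rho=1$, and $c(\sigma)=\sigma e_1$ on $[0,L]$. The left side of (6.4) is $2\varepsilon\int_0^Lf$, which tends to infinity with $L$. By Propositions 9 and 3, $A$ is not tame.

(b) The upper bound follows from Theorem 7 with $\gamma=1$, $b=3$ and $\beta\le8L_n$.

For the lower bound, let $\xi=e_n$. Choose an expanding curve $x_0+c$ in $\xi^\perp$, starting at $x_0$, whose length in the open unit ball exceeds $L_{n-1}/2$. It is an embedded arc. So there is a smooth field $\theta$ on $\xi^\perp$, supported in that ball, with $|\theta|\le1$ and with circulation at least $L_{n-1}/2$ along the curve.

Fix $\psi\in C_c^\infty(-2,2)$ with $\psi(0)=0$, $\psi(\pm1)=\psi_0>0$ and $|\psi''|\le\frac12$. Set
$$
A(w+r\xi)=\rho^2\psi(r/\rho)\,\theta(w).
$$
Given $\nu>0$, for small $\rho$ this drift belongs to the class above and $\|DA\|\le\sqrt\nu$. With $T=\nu^{-1/2}$ and $\nu_T=1$, we may take $K=(5\sqrt\nu+1)\rho^2$ in (6.4). The left side of (6.4) is at least $\psi_0L_{n-1}\rho^2$. Hence $5\sqrt{\nu_n}+1\ge\psi_0L_{n-1}$. ∎

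## 7. THE INFINITE DIMENSIONAL CASE

In Theorem 10(b) the drift was fitted to the curve. For a given drift, long curves are not enough, because the circulation may cancel. We need curves whose projection on a fixed plane sweeps a large signed area.

### 7.1 CURVES WITH LARGE AREA

We regard $\mathbb C$ as a real Euclidean plane and write $\operatorname{Var}$ for total variation.

**Proposition 11.** *For each integer $d\ge1$, there are a Euclidean space $E$ and an expanding curve $c=p+w$ in $\mathbb C\oplus E$, starting at $0$, such that*
$$
|c|\le3,\qquad\operatorname{Var}|p|^2\le1,\qquad(\mathrm ip,p')\ge0,\qquad\int(\mathrm ip,p')\,ds\ge d. \tag{7.1}
$$

*Proof.* **Step 1: one arc.** For an integer $k\geq1$, expand $(\cos t)^{k^2}=\sum_{l=0}^{k^2}a_l\cos lt$, where $a_l\ge0$. The curve
$$
v(t)=\big(\sqrt{a_l}\,e^{\mathrm ilt}\big)_{0\le l\le k^2}
$$
satisfies $(v(s),v(t))=\cos^{k^2}(s-t)$. Hence, for $0\le t\le s\le\pi/2$,
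$$
|v(s)|=1,\qquad(v(s),v(t))\ge0,\qquad(v'(s),v(t))\le0. \tag{7.2}
$$
Its $k$-th coordinate is $\sqrt{a_k}\,e^{\mathrm ikt}$. By Stirling's formula,
$$
ka_k=k\,2^{1-k^2}\binom{k^2}{(k^2+k)/2}\longrightarrow2\sqrt{\frac2{\pi e}}>\frac2\pi\qquad(k\to\infty). \tag{7.3}
$$
So this coordinate becomes uniformly small while the area it sweeps stays bounded below.

**Step 2: concatenation.** Fix a smooth nondecreasing $\alpha:[0,1]\to[0,\pi/2]$, equal to $0$ on $[0,\frac14]$ and to $\pi/2$ on $[\frac34,1]$. Choose $k_d,k_{d-1},\dots,k_1$, in this order. Let $v_j$ be the arc with $k=k_j$, and let $\epsilon_j$ be the modulus of its $k_j$-th coordinate. By (7.3) we can arrange that
$$
\frac\pi2k_j\epsilon_j^2\ge1,\qquad2\sum_j\epsilon_j^2\le1,\qquad\|\alpha'\|_\infty k_j\epsilon_l<\frac1{4(3d)^2}\quad(l<j). \tag{7.4}
$$
Place the $k_j$-th coordinate of every $v_j$ in the common plane $\mathbb C$. Place all remaining coordinates in mutually orthogonal subspaces of $E$. Let $f,f_0,\dots,f_d$ be further orthonormal vectors of $E$, orthogonal to these subspaces.

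Define a smooth curve $u$ on the unit sphere, with parameter in $[0,3d]$, as follows. On the $j$-th block $[3j-3,3j]$, put, for $0\le s\le1$,
$$
\begin{aligned}
u(3j-3+s)&=\cos\alpha(s)\,f_{j-1}+\sin\alpha(s)\,v_j(0),\\
u(3j-2+s)&=v_j(\alpha(s)),\\
u(3j-1+s)&=\cos\alpha(s)\,v_j(\pi/2)+\sin\alpha(s)\,f_j.
\end{aligned}
$$
Set $c(s)=u(s)-f_0+\frac s{3d}f$. Then $c(0)=0$, $c'\ne0$, $|c|\le3$, and
$$
(c'(s),c(s)-c(t))=\frac{s-t}{(3d)^2}-(u'(s),u(t)). \tag{7.5}
$$

**Step 3: expansion.** Let $t<s$ lie in the same block. Then $(u'(s),u(t))\le0$. This is clear when both lie on the same quarter circle, and in all other cases it follows from (7.2).

Now let $t<s$ lie in blocks $l<j$. If $u'(s)=0$, then (7.5) is positive. Otherwise $s-t\ge\frac14$. The only coordinates that the two blocks can share are $\mathbb C$ and $f_{j-1}$. Along $f_{j-1}$, the component of $u'(s)$ is nonpositive and that of $u(t)$ is nonnegative. Therefore
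$$
(u'(s),u(t))\le|p'(s)||p(t)|\le\|\alpha'\|_\infty k_j\epsilon_l.
$$
By (7.4), expression (7.5) is again positive. So $c$ is expanding.

Finally, on block $j$ the projection $p$ moves radially from $0$ to radius $\epsilon_j$, turns through the angle $k_j\pi/2$, and returns radially to $0$. So (7.4) gives (7.1). ∎

In particular $L_n\to\infty$, so $\nu_n\to\infty$ in Theorem 10.

### 7.2 FIELDS WITH BOUNDED CIRCULATION

**Proposition 12.** *Let $X$ be an infinite dimensional Hilbert space, and let $\theta:X\to X$ be $C^1$ and Lipschitz. Suppose that $\int(\theta(c),c')\,ds\le K$ for some $K\geq0$ and all expanding curves $c$ starting at $0$. Then $D\theta(0)$ is symmetric.*

*Proof.* Suppose not. Then there are orthonormal $e_1,e_2$ and $\kappa,\varepsilon>0$ such that
$$
(D\theta(x)e_1,e_2)-(D\theta(x)e_2,e_1)\ge\kappa\qquad\text{for }|x|\le3\varepsilon. \tag{7.6}
$$
Identify $P=\operatorname{span}(e_1,e_2)$ with $\mathbb C$, so that $e_2=\mathrm ie_1$. Let $c=p+w$ be $\varepsilon$ times the curve of Proposition 11, with $E$ embedded in $P^\perp$.

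The length of $c$ is unbounded in $d$, so the error in a Taylor expansion of $\theta$ is not controlled. We average over symmetries instead. Let $\mathbb E$ denote the Haar average over $g\in G=O(P)\times O(E)$. Let $\chi(g)=\det(g|_P)$, and let $\Pi$ be the projection on $P\oplus E$. Each curve $gc$ is expanding, so
$$
Y(g):=\int(\theta(gc),gc')\,ds\le K.
$$

**The mean of $Y$ is bounded.** It is the circulation along $c$ of the field
$$
\bar\theta(x)=\mathbb E\big[g^{-1}\Pi\theta(gx)\big],\qquad x\in P\oplus E.
$$
This field commutes with $G$, and its Lipschitz constant is at most $\Lambda=\operatorname{Lip}\theta$. The stabilizer of $p+w$ fixes $\bar\theta(p+w)$. Hence the $P$-component of this vector is a multiple of $p$, and its $E$-component is a multiple of $w$. These components vanish at $p=0$ and at $w=0$ respectively, so both multipliers are at most $\Lambda$ in modulus.

Since $|c|$ is increasing and $|w|^2=|c|^2-|p|^2$, we have $\operatorname{Var}|w|^2\le10\varepsilon^2$. Thus
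$$
|\mathbb EY|\le\frac\Lambda2\big(\operatorname{Var}|p|^2+\operatorname{Var}|w|^2\big)\le6\Lambda\varepsilon^2.
$$
Together with $Y\le K$, this gives
$$
\mathbb E|Y|\le2K+6\Lambda\varepsilon^2. \tag{7.7}
$$

**The signed mean of $Y$ is large.** The number $\mathbb E[\chi Y]$ is the circulation along $c$ of
$$
\tilde\theta(x)=\mathbb E\big[\chi(g)g^{-1}\Pi\theta(gx)\big].
$$
This field satisfies $\tilde\theta(gx)=\chi(g)g\tilde\theta(x)$. Apply this identity to the reflections of $P$ that fix $p$, extended by the identity on $E$. It shows that $\tilde\theta(p+w)$ is a multiple of $\mathrm ip$.

Since $\chi(g)g(\mathrm ip)=\mathrm i\,gp$, we have
$$
(\tilde\theta(p+w),\mathrm ip)=\mathbb E\big(\theta(gp+gw),\mathrm i\,gp\big).
$$
For fixed $gw$, the average over $gp$ is $1/2\pi$ times the circulation of $\theta$ around the circle of radius $|p|$ centred at $gw$ and parallel to $P$. By Green's formula and (7.6), it is at least $\kappa|p|^2/2$. So the multiplier of $\mathrm ip$ is at least $\kappa/2$, and (7.1) gives
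$$
\mathbb E[\chi Y]\ge\tfrac12\kappa\varepsilon^2d.
$$
For large $d$ this contradicts (7.7). ∎

### 7.3 CLASSIFICATION

**Theorem 13.** *Let $\mathcal H$ be infinite dimensional and assume (2.1). Then $A$ is tame if and only if its vorticity is constant.*

*If the vorticity is not constant, then for all $\nu,\nu_T,T>0$ there are a smooth $F\in\mathcal K(\nu)$, a quadratic $F_T\in\mathcal K(\nu_T)$ and an initial state with two distinct optimal controls. The value function is not Gâteaux differentiable at that state.*

*Proof.* Constant vorticity implies tameness by Theorem 7. Now suppose that, for some $\nu,\nu_T,T$, condition (6.4) fails for every choice of $x_0,\xi,\rho$ and $c$. By Propositions 9 and 3, it is enough to deduce that $\Omega$ is constant.

Fix $x_0$, $\xi$ and $\rho$. For $w\in\xi^\perp$, let $\theta(w)$ be the projection on $\xi^\perp$ of
$$
A(x_0+w+\rho\xi)+A(x_0+w-\rho\xi)-2A(x_0+w).
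$$
The constant $K$ in (6.4) does not depend on $c$. So Proposition 12 applies, and $D\theta(0)$ is symmetric.

Write $\Omega_{uv}(x)=(\Omega(x)u,v)$. We have shown that, whenever $u,v\perp\xi$,
$$
\Omega_{uv}(x_0+\rho\xi)+\Omega_{uv}(x_0-\rho\xi)=2\Omega_{uv}(x_0)\qquad\text{for all }x_0,\rho.
$$
Thus $\Omega_{uv}$ is affine on every line parallel to $\xi$. It is bounded, so
$$
\partial_\xi\Omega_{uv}=0\qquad\text{whenever }\xi\perp u,v. \tag{7.8}
$$

Let $e_1,e_2,e_3$ be orthonormal. Apply (7.8) to the direction $e_1+e_3$, with $u=e_1-e_3$ and $v=e_2$. Since $\partial_3\Omega_{12}=\partial_1\Omega_{32}=0$, we get
$$
\partial_1\Omega_{12}=\partial_3\Omega_{32}.
$$
By (7.8), the right side is invariant under translations along $e_1$. So $\Omega_{12}$ is affine along $e_1$, and therefore constant along $e_1$. The same holds along $e_2$, and (7.8) covers the orthogonal directions. Hence $\Omega_{12}$ is constant for every orthonormal pair $e_1,e_2$, and so $\Omega$ is constant. ∎

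**Remark 14.** Let $A(x)=\varepsilon\chi(|x|^2)(x,e_1)e_2$, where $\chi\in C_c^\infty(\mathbb R)$ equals $1$ near $0$. This drift is tame in $\mathbb R^n$ for every $n\ge2$ and every $\varepsilon$. In $\ell^2$ it is tame only for $\varepsilon=0$.

## 8. APPLICATION TO MEAN FIELD TYPE CONTROL THEORY

### 8.1 THE LIFTED PROBLEM

Let $a$ be a drift on $\mathbb R^n$, and let $m\in\mathcal P_2(\mathbb R^n)$. Following the lifting used in [3], we take $\mathcal H_m=L^2_m(\mathbb R^n;\mathbb R^n)$ and $A(X)=a\circ X$. A cost $F$ on $\mathcal P_2(\mathbb R^n)$ is lifted to $X\mapsto F(X_\#m)$. The initial law $m$ corresponds to the initial state $X=\mathrm{id}$.

The map $A$ is Lipschitz and Gâteaux differentiable, and (3.1) still describes the critical points of $J$. But $A$ need not satisfy (2.1), and the costs now depend only on the law. So Theorem 13 does not apply.

The application in [3] has $a$ linear. We show that it extends to constant vorticity as far as unique solvability is concerned. For any other $a$, unique solvability fails even for costs with nearly constant Hessians.

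### 8.2 UNIQUENESS AND ITS FAILURE

**Theorem 15.** *Let $a$ satisfy (2.1) on $\mathbb R^n$. Let $\nu\ge\gamma b+2\gamma^2$, $\nu_T>\gamma$ and $T>0$.*

*(a) Suppose that $a$ has constant vorticity, as is automatic for $n=1$. Suppose that the lifted costs have Lipschitz gradients and are strongly convex with constants $\nu$ and $\nu_T$. Then (3.1) has exactly one solution for each initial state in $\mathcal H_m$, and this solution is optimal.*

*(b) Suppose that the vorticity of $a$ is not constant. For each $\delta>0$, there are $k\in C_c^2(\mathbb R^{2n})$ with $\|D^2k\|\le\delta$ and a measure $m$ with two atoms such that, for the costs*
$$
F(\mu)=\frac\nu2\int|x|^2d\mu+\iint k\,d\mu\,d\mu,\qquad F_T(\mu)=\frac{\nu_T}2\int|x|^2d\mu, \tag{8.1}
$$
*system (3.1) has two solutions starting from $\mathrm{id}$ at time $0$. The Bellman equation on $\mathcal H_m$ then has no classical solution.*

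In (b), the Hessian of the lifted running cost lies between $\nu-2\delta$ and $\nu+2\delta$.

*Proof.* Let $j$ be the functional (2.3) on $\mathbb R^n$ with drift $a$ and costs $\frac\nu2|x|^2$ and $\frac{\nu_T}2|x|^2$. Below, $\Omega$ and $U$ refer to this problem.

(a) Since $D\Omega=0$, estimate (4.6) holds for $j''$ along every path. The lifted cost is the $m$-integral of $j$ plus a convex functional. So, on paths with a given initial state, it is strongly convex, continuous and Gâteaux differentiable. It has exactly one critical point, which is its minimizer.

(b) We use a distant heavy atom as a clock, which exerts a prescribed force on a light atom.

**Step 1: an unstable forced path.** The map $\Omega$ is bounded and not constant, so it is not affine. Hence, for some vector $\xi$, the field $a(\cdot+\xi)+a(\cdot-\xi)-2a$ is not a gradient. It therefore has positive circulation around some smooth loop.

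Let $y$ rest at a point of this loop until time $T/2$, and then go around it $d$ times. Let $h(s)=\min(2s/T,1)\xi$. Then $j(y+h)+j(y-h)-2j(y)$ equals $-d$ times that circulation, plus terms bounded in $d$. For large $d$ it is negative. So there is a path $\bar y$ with
$$
j''(\bar y)(h,h)<0. \tag{8.2}
$$
Condition (8.2) is open in $H^1$. We may therefore take $\bar y$ smooth and, after a modification near $T$, impose
$$
\dot{\bar y}(T)=a(\bar y(T))-\nu_T\bar y(T). \tag{8.3}
$$
Define the continuous force $g$ by $\ddot{\bar y}=\Omega(\bar y)\dot{\bar y}+DU(\bar y)+g$. Approximate $g$ in $L^1$, and solve this equation backwards with the same data at $T$. In this way we may also assume that $g\in C_c^\infty((0,T);\mathbb R^n)$, while keeping (8.2) and (8.3).

**Step 2: the clock.** Let $\bar Y$ be an extremal of $j$ with $|\bar Y(T)|=R$. By linear growth, $|\bar Y|+|\dot{\bar Y}|+|\ddot{\bar Y}|\le CR$, with $C$ independent of $R$.

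Since $(DU(x),x)\ge2\gamma^2|x|^2$, equation (3.2) shows that $|\bar Y|^2$ is convex. The terminal condition then gives
$$
(\bar Y,\dot{\bar Y})\le-(\nu_T-\gamma)R^2\qquad\text{on }[0,T].
$$
So $|\bar Y|$ decreases to $R$, at a rate of at least $R/C$. Its inverse function $\sigma$ satisfies $|\sigma'|\le C/R$ and $|\sigma''|\le C/R^2$.

Put $G(x')=g(\sigma(|x'|))$ for $R\le|x'|\le|\bar Y(0)|$, and $G=0$ elsewhere. Let $\chi$ be a smooth cutoff supported in the open unit ball and equal to $1$ on the ball of radius $\frac12$. Define
$$
k(x,x')=\chi(x/R)\,(x,G(x')).
$$
Then $k\in C_c^2$ is supported in $\{|x|<R<|x'|\}$, and $\|D^2k\|\le C/R$. Fix $R$ with $C/R\le\delta$ and $R>2\|\bar y\|_\infty$.

**Step 3: two atoms.** Consider atoms $Y$ and $y$ with masses $1-\varepsilon$ and $\varepsilon$. When $\|y\|_\infty<R/2$, the total cost given by (8.1) is
$$
(1-\varepsilon)j(Y)+\varepsilon j(y)+\varepsilon(1-\varepsilon)\int_0^T(y,G(Y))\,ds.
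$$
Its extremals are characterized by condition (8.3) for each atom, together with
$$
\begin{aligned}
\ddot Y&=\Omega(Y)\dot Y+DU(Y)+\varepsilon\,DG(Y)^*y,\\
\ddot y&=\Omega(y)\dot y+DU(y)+(1-\varepsilon)G(Y).
\end{aligned}
$$
At $\varepsilon=0$ the pair $(\bar Y,\bar y)$ solves this system, because $G(\bar Y(s))=g(s)$. For small $\varepsilon>0$, the solution $(Y,y)$ with the same data at $T$ is close to $(\bar Y,\bar y)$ in $C^1$. It is an extremal, and its second variation in the direction $(0,h)$ is $\varepsilon j''(y)(h,h)<0$. So it is not optimal.

Take $m=(1-\varepsilon)\delta_{Y(0)}+\varepsilon\delta_{y(0)}$. The space $\mathcal H_m$ is finite dimensional and the costs are bounded below, so an optimal path exists by the direct method. It is a second solution of (3.1). Proposition 3 then excludes a classical solution. ∎
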